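# Flow Maps on the Simplex: Two-time Denoisers via Secant Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow map language models rest on a theorem of Lee et al.: the flow map over one-hot tokens is encoded by a *two-time denoiser*, which lies on the probability simplex and obeys a convex semigroup identity. Existing proofs solve the flow equation with an integrating factor, normalize the resulting kernel, and expand a composition of flow maps. Here, we prove the full theorem with none of these computations. The two-time denoiser is the point that a secant of a trajectory reaches at time one. The simplex property then follows from the sign of a derivative at a minimum, and the semigroup identity from similar triangles. As a supplement, we give a complete proof that the two-time denoiser is the unique critical point of its stop-gradient KL objective, including under the midpoint sampling used in practice.

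## 1 Introduction

Continuous flows generate text by transporting Gaussian noise to a sequence of one-hot vectors. Learning the solution operator of this transport, the *flow map*, reduces generation to one or a few network evaluations [1–4]. Lee et al. [1] express the flow map through a two-time denoiser. Their main theorem [1, Proposition 3.3] states that this object determines the flow map, lies on the simplex, extends the usual denoiser, and satisfies a convex semigroup identity. These properties justify a softmax output layer and training by cross-entropy.

The proofs we know proceed by explicit calculation. The simplex property is read off from an integral formula for the flow [1, 3]. The semigroup identity is obtained by composing two flow maps and matching coefficients [1, 5, 6].

In this work, **we prove the theorem without integrating the flow or changing variables.** Our **main contributions** are:

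- We derive all four properties from the secant lines of a single trajectory. The simplex property and the semigroup identity each take one displayed line of computation. We use no result from [1] and no mean value theorem.
- We supplement this with a self-contained proof of the accompanying training guarantee [1, Proposition 3.4]. It covers all stop-gradient critical points, under a weaker condition on time sampling. The proof of the main theorem does not depend on it.

## 2 Background

Let $V$ be a finite vocabulary, $L$ the sequence length, and $d=L|V|$. We write $K=(\Delta^{|V|-1})^L\subset\mathbb R^d$ for the product of the token simplices. The data ${\bf x}_1\sim p_1$ is a random one-hot sequence, that is, a vertex of $K$.

**Flow language models** use the interpolant $I_t=(1-t){\bf x}_0+t{\bf x}_1$, with independent noise ${\bf x}_0\sim\mathsf N(0,I)$. For $t<1$, Bayes' rule gives the denoiser

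$$
D_t({\bf x}):=\mathbb E[{\bf x}_1\mid I_t={\bf x}]
=\frac{\sum_{\bf a}{\bf a}\,p_1({\bf a})\,e^{-|{\bf x}-t{\bf a}|^2/2(1-t)^2}}{\sum_{\bf a}p_1({\bf a})\,e^{-|{\bf x}-t{\bf a}|^2/2(1-t)^2}}.
$$

This is a smooth convex combination of vertices, so $D_t({\bf x})\in K$. Trajectories of the probability flow solve

$$
\dot{\bf z}_t=b_t({\bf z}_t),\qquad b_t({\bf x})=\frac{D_t({\bf x})-{\bf x}}{1-t}. \tag{1}
$$

**Flow maps** are defined by $X_{s,t}({\bf z}_s)={\bf z}_t$. On each interval $[0,T]$ with $T<1$, the field $b$ is smooth with linear growth. Hence $X$ exists and is smooth for $s,t\in[0,1)$. As in the definition of the flow map in [1], statements at $t=1$ presuppose that trajectories extend continuously to that time.

The average velocity and the two-time denoiser are

$$
v_{s,t}({\bf x}):=\frac{X_{s,t}({\bf x})-{\bf x}}{t-s},\qquad
\delta_{s,t}({\bf x}):={\bf x}+(1-s)\,v_{s,t}({\bf x}). \tag{2}
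$$

On the diagonal, the difference quotient takes its limiting value $v_{s,s}=b_s$. Appendix A reviews earlier work.

## 3 Theoretical Framework

### 3.1 A geometric representation of denoisers

Fix a trajectory $({\bf z}_r)$ and consider the affine function of time

$$
\ell_{s,t}(r):={\bf z}_s+(r-s)\,v_{s,t}({\bf z}_s).
$$

It is the secant through times $s$ and $t$, or the tangent when $s=t$. By (2),

$$
\ell_{s,t}(s)={\bf z}_s,\qquad \ell_{s,t}(t)={\bf z}_t,\qquad \ell_{s,t}(1)=\delta_{s,t}({\bf z}_s). \tag{3}
$$

We say that a line $\ell$ *lands* at $\ell(1)$. Secants thus land at the two-time denoiser. The flow equation (1) says that tangents land at the ordinary denoiser:

$$
{\bf z}_r+(1-r)\dot{\bf z}_r=D_r({\bf z}_r)\in K. \tag{4}
$$

### 3.2 The two-time denoiser

Equations (3) and (4) are all we need for the main theorem.

> **Proposition 3.1** (Lee et al. [1, Proposition 3.3]). Let ${\bf x}\in\mathbb R^d$, $s,u\in[0,1)$ and $t\in[0,1]$.
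>
> (i) *Recovery.* $\displaystyle X_{s,t}({\bf x})=\frac{1-t}{1-s}\,{\bf x}+\frac{t-s}{1-s}\,\delta_{s,t}({\bf x})$.
>
> (ii) *Simplex.* $\delta_{s,t}({\bf x})^l\in\Delta^{|V|-1}$ at every position $l$.
>
> (iii) *Diagonal.* $\delta_{s,s}({\bf x})=D_s({\bf x})$.
>
> (iv) *Semigroup.* If $s\ne t$, then
> $$\delta_{s,t}({\bf x})=\gamma\,\delta_{s,u}({\bf x})+(1-\gamma)\,\delta_{u,t}(X_{s,u}({\bf x})),\qquad \gamma=\frac{(1-t)(u-s)}{(1-u)(t-s)},$$
> and $\gamma\in[0,1]$ when $s\le u\le t$.

The restrictions on the times only exclude zero denominators. At $s=1$, both sides of (iii) equal ${\bf x}$, since $I_1={\bf x}_1$.

The proof appears in Appendix B.1. For (ii), we look at the time when a coordinate of the trajectory is farthest below its secant. There the tangent is no higher and has no greater slope, so it lands no higher. For (iv), the three secants form a triangle, and $\gamma$ is a product of two similarity ratios. Table 1 lists the steps this replaces.

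| Property | Proof in [1] | Appendix B.1 |
|---|---|---|
| Nonnegative entries | Find an integrating factor, integrate, and match with (i) | Sign of a derivative at a minimum |
| Entries sum to one | Evaluate the integral of the kernel | Included in the same step |
| Semigroup identity | Compose two flow maps, expand, and cancel | Two proportions |
| Weights sum to one | Verify a polynomial identity | No check needed |

**Table 1: Comparison of proofs.** Properties (i) and (iii) are immediate in both.

## 4 Algorithmic Aspects

We next turn to the objective that Lee et al. build from Proposition 3.1.

**Objective.** A *candidate* is a map $\hat\delta_{s,t}({\bf x})\in K$ that is $C^1$ on $\{0\le s\le t<1\}\times\mathbb R^d$. If $t=1$ is sampled, its values there are limits as $t\uparrow1$, just as for $\delta$. Define $\hat X$ from $\hat\delta$ by the formula in (i), and set

$$
\bar\delta_{s,u,t}({\bf x}):=\gamma\,\hat\delta_{s,u}({\bf x})+(1-\gamma)\,\hat\delta_{u,t}(\hat X_{s,u}({\bf x})).
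$$

With $\mathsf{sg}$ denoting stop-gradient, the loss is

$$
\mathcal L_{\mathsf{KL}}(\hat\delta)=
\mathbb E\sum_{l}\mathsf{KL}\big(\mathsf{sg}(\bar\delta^{\,l}_{s,u,t}(I_s))\,\Vert\,\hat\delta^l_{s,t}(I_s)\big)
+\mathbb E\sum_{l}\mathsf{KL}\big(D^l_t(I_t)\,\Vert\,\hat\delta^l_{t,t}(I_t)\big).
$$

A candidate is a *critical point* if its loss is finite and stationary under every logit perturbation

$$
\hat\delta^l_i\longmapsto\frac{\hat\delta^l_i\,e^{\epsilon\psi^l_i}}{\sum_j\hat\delta^l_j\,e^{\epsilon\psi^l_j}}, \tag{5}
$$

with the teacher $\bar\delta$ held fixed. Here $\psi_{s,t}({\bf x})$ is smooth and compactly supported in $\{t<1\}$.

**Time sampling.** Times are drawn independently of $({\bf x}_0,{\bf x}_1)$, and the diagonal time has full support in $[0,1)$. Triples satisfy $s\le u\le t$, with $s<t$ and $u<1$ so that $\gamma$ is defined. We require

$$
\mathbb P\big((s,t)\in U,\ s<u<t\big)>0\quad\text{for every nonempty open }U\subset\{0<s<t<1\}. \tag{6}
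$$

The full-support assumption of [1] implies (6). The midpoint sampler used in their experiments also satisfies (6), although it lacks full support on triples.

> **Proposition 4.1** (cf. [1, Proposition 3.4]). Under (6), $\delta$ is the only candidate that is a critical point of $\mathcal L_{\mathsf{KL}}$.

Appendix B.2 contains the proof. The argument in [1] identifies the zeros of the loss, and we recover this in one paragraph. Critical points need more, because stationarity only enforces the semigroup identity *on average over $u$*. We handle this by examining the point of largest error.

## 5 Conclusion

The two-time denoiser theorem is a statement about lines: if every tangent of a trajectory lands in $K$, then so does every secant. Our proof uses only (3) and (4), so it applies equally to the flow of a learned softmax denoiser. It also applies with any closed convex set in place of $K$.

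The approach does not produce the explicit averaging kernel of [1, 3]. That formula is not part of the theorem, but it remains useful for quantitative estimates. Our claim of simplicity concerns Proposition 3.1. The proof of Proposition 4.1 is longer than its counterpart in [1], because it also excludes critical points with positive loss.

## A Related work

**Two-time denoisers.** Proposition 3.1 is due to Lee et al. [1]. The closest other proof is that of Potaptchik et al. [3], who obtain the same integral formula and note its extension to convex sets. The parameterization in (i) also appears in [2], and earlier in consistency trajectory models [7]. The integrating factor is the one behind data-prediction solvers [8]. It can be presented as a rescaling of space and time by $1/(1-t)$, as in [9]. Our proof uses neither form.

**Tangents and secants.** The tangent interpretation (4) is known [1, 10], as is the description of the average velocity by secants [11]. In one dimension, the fact that a secant lands where some tangent lands is Pompeiu's mean value theorem [12]. Its usual proof uses the same rescaling. We need only an inequality, which we obtain directly from the extremum idea behind Rolle's theorem. Our proof of (iv) is the classical similar-triangles argument behind Menelaus's theorem. Our contribution is the reduction of Proposition 3.1 to these two elementary steps.

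**Stop-gradient objectives.** The recovery of a flow map from its diagonal and the exact semigroup identity follows Boffi et al. [4]. Shen et al. [13] characterize stop-gradient stationary points through conditional means, and our first-variation step is the KL analogue of theirs. The flow map results in [13, 14] concern Eulerian and Lagrangian objectives, which have no random intermediate time.

## B Theoretical details

### B.1 Proof of Proposition 3.1

Let $({\bf z}_r)$ be the trajectory with ${\bf z}_s={\bf x}$.

*(i) Recovery.* Since $\ell_{s,t}$ is affine, $\ell_{s,t}(t)=\frac{1-t}{1-s}\ell_{s,t}(s)+\frac{t-s}{1-s}\ell_{s,t}(1)$. Now apply (3).

*(iii) Diagonal.* This is (4) at $r=s$. It also gives (ii) when $s=t$.

*(ii) Simplex.* We may assume $s<t<1$. Indeed, a secant is symmetric in its two times, and the case $t=1$ follows by taking a limit in the closed set $K$.

Let $\phi\ge0$ be any of the affine inequalities defining $K$, so that $\phi({\bf y})$ is ${\bf y}^l_i$ or $\pm(\sum_i{\bf y}^l_i-1)$. The function

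$$
g(r):=\phi({\bf z}_r)-\phi(\ell_{s,t}(r))
$$

vanishes at $s$ and $t$, so it attains its minimum over $[s,t]$ at some $r\in(s,t]$. There $g(r)\le0$. Also $g'(r)\le0$, since $g$ is no smaller to the left of $r$. By (3) and (4),

$$
\phi(D_r({\bf z}_r))-\phi(\delta_{s,t}({\bf x}))=g(r)+(1-r)\,g'(r)\le0 .
$$

Hence $\phi(\delta_{s,t}({\bf x}))\ge\phi(D_r({\bf z}_r))\ge0$. As $\phi$ was arbitrary, $\delta_{s,t}({\bf x})\in K$.

*(iv) Semigroup.* By (3), the affine functions $A:=\ell_{s,t}-\ell_{u,t}$ and $B:=\ell_{s,u}-\ell_{u,t}$ satisfy $A(t)=0$, $B(u)=0$ and $A(s)=B(s)$. Thus $A(r)$ is proportional to $r-t$ and $B(r)$ to $r-u$, which gives

$$
A(1)=\frac{1-t}{s-t}\,A(s)=\frac{1-t}{s-t}\cdot\frac{s-u}{1-u}\,B(1)=\gamma\,B(1). \tag{7}
$$

Adding $\ell_{u,t}(1)$ to both sides gives the identity. For $s\le u\le t$, the number $\gamma$ is the product of $\frac{1-t}{1-u}$ and $\frac{u-s}{t-s}$, which both lie in $[0,1]$. $\square$

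### B.2 Proof of Proposition 4.1

By Proposition 3.1, $\delta$ is a candidate with zero loss. Since KL is nonnegative, it is a critical point. For uniqueness it suffices to consider $t<1$, because values at $t=1$ are limits.

The derivation of (7) only used that three lines meet pairwise at times $s,u,t$. For a candidate $\hat\delta$, put ${\bf y}=\hat X_{s,u}({\bf x})$. Apply (7) to the line from $(s,{\bf x})$ landing at $\hat\delta_{s,u}({\bf x})$, the line from $(u,{\bf y})$ landing at $\hat\delta_{u,t}({\bf y})$, and the line from $(s,{\bf x})$ through $(t,\hat X_{u,t}({\bf y}))$. It shows that the third line lands at the teacher, so

$$
\hat X_{u,t}(\hat X_{s,u}({\bf x}))=\frac{1-t}{1-s}\,{\bf x}+\frac{t-s}{1-s}\,\bar\delta_{s,u,t}({\bf x}). \tag{8}
$$

*Zeros of the loss.* We first treat the case considered in [1], where the triples have full support and the loss vanishes. Since $I_s$ has a positive density, continuity and (8) give $\hat\delta_{t,t}=D_t$ and $\hat X_{s,t}=\hat X_{u,t}\circ\hat X_{s,u}$ everywhere. Differentiating in $t$ from the right at $t=u$ shows that $t\mapsto\hat X_{s,t}({\bf x})$ solves (1). Hence $\hat X=X$ and $\hat\delta=\delta$.

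*First variation.* Now assume only (6), and let $\hat\delta$ be any critical point. Under (5), a finite term $\mathsf{KL}(q\Vert p)$ changes by $\log\sum_ip_ie^{\epsilon\psi_i}-\epsilon\langle q,\psi\rangle$. Its derivative is bounded and equals $\langle\psi,p-q\rangle$ at $\epsilon=0$. Therefore

$$
\mathbb E\big\langle\psi_{s,t}(I_s),\,\hat\delta_{s,t}(I_s)-\bar\delta_{s,u,t}(I_s)\big\rangle
+\mathbb E\big\langle\psi_{t,t}(I_t),\,\hat\delta_{t,t}(I_t)-D_t(I_t)\big\rangle=0 .
$$

The two terms integrate $\psi$ against finite vector measures carried by the disjoint sets $\{s<t\}$ and $\{s=t\}$. As $\psi$ is arbitrary, both measures vanish on $\{t<1\}$. Positivity of the densities, continuity and (8) then give $\hat\delta_{t,t}=D_t$ and, for almost every sampled pair with $t<1$,

$$
\hat X_{s,t}({\bf x})=\mathbb E\big[\hat X_{u,t}(\hat X_{s,u}({\bf x}))\,\big|\,s,t\big]\qquad\text{for all }{\bf x}. \tag{9}
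$$

Call $(s,t)$ *good* if (9) holds and $\mathbb P(s<u<t\mid s,t)>0$. Good pairs are dense by (6). The values $u=s$ and $u=t$ reproduce the left side of (9), so at a good pair we may further condition on $s<u<t$.

*Error inequality.* Fix $T\in(0,1)$ and a closed ball $\mathcal B\supset K$. For $s\le t$, both $X_{s,t}({\bf x})$ and $\hat X_{s,t}({\bf x})$ are convex combinations of ${\bf x}$ and a point of $K$. Both maps therefore preserve $\mathcal B$.

Let $\Lambda>0$ be a spatial Lipschitz constant of $b$ on $[0,T]\times\mathcal B$. By Gronwall's inequality, $X_{u,t}$ is $e^{\Lambda(t-u)}$-Lipschitz on $\mathcal B$ for $u\le t\le T$. Define

$$
R(s,t,{\bf x}):=e^{-\Lambda(t-s)}\,\frac{|\hat\delta_{s,t}({\bf x})-\delta_{s,t}({\bf x})|}{1-s},
$$

so that $|\hat X_{s,t}({\bf x})-X_{s,t}({\bf x})|=(t-s)e^{\Lambda(t-s)}R(s,t,{\bf x})$.

Take a good pair with $t\le T$ and a point ${\bf x}\in\mathcal B$. By (9) and convexity of the norm, some $u\in(s,t)$ satisfies, with ${\bf y}=\hat X_{s,u}({\bf x})$,

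$$
\begin{aligned}
|\hat X_{s,t}({\bf x})-X_{s,t}({\bf x})|
&\le|\hat X_{u,t}({\bf y})-X_{u,t}(X_{s,u}({\bf x}))|\\
&\le|\hat X_{u,t}({\bf y})-X_{u,t}({\bf y})|+e^{\Lambda(t-u)}|{\bf y}-X_{s,u}({\bf x})| .
\end{aligned}
$$

Dividing by $e^{\Lambda(t-s)}(u-s)(t-u)$ and rearranging gives

$$
Q(s,u,t):=\frac{R(s,t,{\bf x})-R(s,u,{\bf x})}{t-u}
+\frac{R(s,t,{\bf x})-e^{-\Lambda(u-s)}R(u,t,{\bf y})}{u-s}\le0 . \tag{10}
$$

*Largest error.* The function $R$ is continuous and vanishes on the diagonal. Suppose that its maximum $M$ over $\{0\le s\le t\le T\}\times\mathcal B$ is positive. It is then attained at some $(s_*,t_*,{\bf x})$ with $s_*<t_*$. Fix this ${\bf x}$. For every $u\in(s_*,t_*)$, maximality gives

$$
Q(s_*,u,t_*)\ge M\,\frac{1-e^{-\Lambda(u-s_*)}}{u-s_*}\ge M(1-e^{-\Lambda})>0 . \tag{11}
$$

Since $M>0$, the function $R$ is $C^1$ near the maximizer. For $(s,t)$ near $(s_*,t_*)$, each numerator in (10) is therefore $C^1$ near the zero set of its denominator, and vanishes on that set. Hence $Q$ extends continuously to $u=s$ and $u=t$, and (11) holds on all of $[s_*,t_*]$.

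Choose good pairs $(s_n,t_n)\to(s_*,t_*)$ with $t_n\le T$, and times $u_n$ satisfying (10). Along a subsequence, $u_n\to u_*\in[s_*,t_*]$. Then $Q(s_*,u_*,t_*)\le0$, contradicting (11). Thus $M=0$. Since $T$ and $\mathcal B$ were arbitrary, $\hat\delta=\delta$. $\square$
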